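# Constraining Gaussian Processes to Parametrized Families of Linear Differential Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian Processes (GPs) constrained to linear differential equations are used to learn physical parameters by maximizing the likelihood. Their symbolic constructions work for one system at a time or for generic parameters, and can lose solutions at special parameter values. We determine when a prior can have exactly the solution set as its support and also depend continuously on the parameters. For ordinary and partial differential systems with constant coefficients, this is possible if and only if every compatibility condition persists when the parameters vary. The prior can then be chosen infinitely differentiable in the parameters. For ordinary differential equations we give it in closed form. On the bipendulum with equal lengths and bounded signal variance, the Smith normal form prior learns the length at rate $N^{-1/4}$, whereas a smooth exact prior achieves $N^{-1/2}$, both up to logarithms.

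## 1 Introduction

Differential equations in applications contain unknown lengths, rates and material constants. Besginow and Lange-Hegermann [1] use the Smith Normal Form (SNF) to construct LODE-GPs, whose realizations are dense in the solutions of a given system of linear Ordinary Differential Equations (ODEs) with constant coefficients. They handle unknown parameters $\theta$ by computing the SNF over the field $\mathbb R(\theta)$, and then train $\theta$ by gradient descent.

Their running example shows a difficulty with this. The bipendulum has one SNF for unequal lengths and another for equal lengths, and the two priors do not fit together. When the lengths are unknown, we cannot tell in advance which one to use.

We therefore ask: **which parametrized systems admit a prior that has the correct support at every parameter value and varies continuously with the parameters?**

Loss of controllability turns out to be no obstacle, and neither is a drop in the order of the equations. The only obstacle is a relation among the equations that holds at one parameter value and does not extend to the family.

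The contributions are as follows.

1. We give a necessary and sufficient algebraic criterion, valid also for Partial Differential Equations (PDEs). Whenever continuity is possible, so is smoothness (Theorem 1).
2. We give a closed-form covariance function for every ODE family that meets the criterion. It needs neither an SNF nor root finding (Theorem 2).
3. We prove that the degeneration of the LODE-GP costs a power of the sample size in parameter estimation (Theorem 3).

## 2 Related Work

For a fixed system, constrained priors are available for controllable systems [2], for all constant coefficient ODEs [1], and for constant coefficient PDEs [3]. Parameters are learned with such priors in [1, 4]. Ghost tasking [5] covers systems of full row rank, also with variable coefficients, by adding outputs that are conditioned to vanish pointwise. For explicit state space models, a Gaussian initial state and a GP input give a smooth family of priors, in the manner of latent force models [6]. We know of no earlier criterion for the existence of a continuous family with the correct supports, and of no general construction of one.

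The closest results are in systems theory. Nieuwenhuis and Willems [7, 8] relate the convergence of solution sets in one independent variable to the convergence of full rank representations, and our criterion for ODEs is a relative of theirs. Degenerating systems and their solution sets are also studied in [9, 10, 11]. For a single PDE, Hörmander constructs a fundamental solution that is smooth in the coefficients [12, §7.3]. Theorem 1 treats arbitrary systems, in any number of variables and parameters, and gives one smooth random field that is dense in all the admissible solution sets.

Several tools are borrowed. Lemma 1 adapts Douady's method of privileged neighborhoods [13]. Lemma 2 is a version of the local criterion of flatness [14, Ch. 6] along real lines. Lemma 3 uses the Fock space decomposition of Newman and Shapiro [15] and a conjugation argument in the style of Beals [16]. The operators in Theorem 2 come from determinantal formulas for the Moore–Penrose inverse [17].

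## 3 Background

### 3.1 Gaussian Processes

All our GPs $g=\mathcal{GP}(0,k)$ have realizations in $C^\infty(\mathbb R^d,\mathbb R^n)$. Every smooth covariance function defines such a GP. The support of $g$ is the closed linear span of the columns of $k(\cdot,x')$ for $x'\in\mathbb R^d$ [18, Thm. 3.6.1]. Equivalently, it is the common kernel of all compactly supported distributions $\mu$ with $\operatorname{Var}\langle\mu,g\rangle=0$.

For an operator matrix $B$, the pushforward $Bg$ has covariance $BkB'$, where $B'$ is the transpose of $B$ acting on $x'$. Its support is the closure of the image of the support of $g$. The support of a sum of independent GPs is the closure of the sum of their supports. A scalar kernel between two matrices stands for that kernel times the identity. We write $k_{\rm SE}=e^{-|x-x'|^2/2}$.

### 3.2 Systems with parameters

Let $R=\mathbb R[\theta_1,\dots,\theta_p,\partial_1,\dots,\partial_d]$ and $0\neq A\in R^{m\times n}$. A subscript $\theta$ denotes substitution of a value $\theta\in\mathbb R^p$. The set of smooth solutions of $A_\theta f=0$ is $\operatorname{sol}(A_\theta)$. We use three classical facts [19, §7.6], [20].

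- **(F1)** The real and imaginary parts of the solutions $P(x)e^{\zeta\cdot x}$, with $P$ a polynomial vector and $\zeta\in\mathbb C^d$, span a dense subspace of $\operatorname{sol}(A_\theta)$.
- **(F2)** Every nonzero $b\in\mathbb R[\partial]$ is surjective on $C^\infty(\mathbb R^d)$.
- **(F3)** A row of operators that annihilates $\operatorname{sol}(A_\theta)$ is an $\mathbb R[\partial]$-combination of the rows of $A_\theta$.

A family $k_\theta$ is **constrained** at $\theta$ if the support of $\mathcal{GP}(0,k_\theta)$ is contained in $\operatorname{sol}(A_\theta)$. It is **exact** at $\theta$ if the two sets are equal.

A *compatibility condition* of a matrix is a row that annihilates it from the left. We call $\theta_0$ **flat** if every $w_0\in\mathbb R[\partial]^{1\times m}$ with $w_0A_{\theta_0}=0$ is the value at $\theta_0$ of some $w\in R^{1\times m}$ with $wA=0$.

This is flatness of the system module over the parameters in the sense of commutative algebra, not the differential flatness of control theory. It can be tested by computing the two left kernels with Gröbner bases. If $A_{\theta_0}$ has full row rank, then $\theta_0$ is flat.

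**Example 1.** The bipendulum of [1], with lengths $1$ and $\theta>0$ and gravitational constant $\gamma$, has unknowns $(f_1,f_2,u)$. Its system matrix and a generator of the right kernel over $\mathbb R(\theta)[\partial]$ are

$$A=\begin{bmatrix}\partial^2+\gamma&0&-1\\0&\theta\partial^2+\gamma&-1\end{bmatrix},\qquad v_\theta=\begin{bmatrix}\theta\partial^2+\gamma\\ \partial^2+\gamma\\(\partial^2+\gamma)(\theta\partial^2+\gamma)\end{bmatrix}.$$

Up to a scalar factor in $\mathbb R(\theta)$, every SNF over $\mathbb R(\theta)$ therefore gives the covariance

$$k^{\rm L}_\theta=v_\theta\, k_{\rm SE}\,v_\theta'.$$

For $f=v_\theta h$ we have $f_1-f_2=(\theta-1)h''$. At $\theta=1$ the LODE-GP thus either has a pole or forces $f_1=f_2$, which excludes the solution $(0,\cos(\sqrt\gamma\, t),0)$. Recomputing the SNF at $\theta=1$ restores this solution but makes the covariance jump. Yet every $\theta$ is flat, since $A_\theta$ has full row rank.

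## 4 Constructing a GP for a family of differential equations

### 4.1 The criterion

**Theorem 1.**

(a) *There is a covariance function $k_\theta(x,x')$, smooth in $(\theta,x,x')\in\mathbb R^{p+2d}$, that is constrained at every $\theta$ and exact at every flat $\theta$.*

(b) *Suppose $\theta_0$ is not flat, and let $k_\theta$ be constrained near $\theta_0$ and exact at $\theta_0$. Then for some $x,x'$ the map $\theta\mapsto k_\theta(x,x')$ is discontinuous at $\theta_0$, even along a line.*

On an open set of parameters, three conditions are therefore equivalent: a continuous exact family exists, a smooth exact family exists, and every parameter is flat.

The proof uses two lemmas, proved in Appendix A. For a compactly supported distribution $\mu=(\mu_1,\dots,\mu_n)$, let $\hat\mu(z)$ be the row with entries $\langle\mu_i,e^{x\cdot z}\rangle$.

**Lemma 1.** *Let $\theta_0$ be flat and $\zeta\in\mathbb C^d$. There are open neighborhoods $U\ni\theta_0$ and $\Omega\ni\zeta$, and countably many smooth $F:U\times\mathbb R^d\to\mathbb C^n$, such that for every $\theta\in U$:*

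1. *each $F(\theta,\cdot)$ solves $A_\theta f=0$;*
2. *if $\mu$ annihilates every $F(\theta,\cdot)$, then $\hat\mu(z)=w(z)A_\theta(z)$ on $\Omega$ for some holomorphic row $w$.*

**Lemma 2.** *If $\theta_0$ is not flat, there are $v\in\mathbb R^p$, $j\ge1$ and $q\in\mathbb R[s,\partial]^{1\times n}$ such that $s^jq$ is an $\mathbb R[s,\partial]$-combination of the rows of $A_{\theta_0+sv}$, but $q(0,\partial)$ is not a combination of the rows of $A_{\theta_0}$.*

*Proof of Theorem 1.* (a) For each pair $(\theta_0,\zeta)$ in Lemma 1, choose $\chi\in C_c^\infty(U)$ with $\chi(\theta_0)\ne0$. The open sets $\{\chi\neq0\}\times\Omega$ cover $\{\theta\text{ flat}\}\times\mathbb C^d$, and countably many of them suffice.

List the real and imaginary parts of the corresponding functions $\chi F$, extended by zero, as $F_1,F_2,\dots$. Let $M_j$ bound the derivatives of $F_j$ of order at most $j$ on the ball of radius $j$ in $\mathbb R^{p+d}$. With independent standard normal $\xi_j$, set

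$$g(\theta,x)=\sum_j\frac{2^{-j}}{1+M_j}\,\xi_j\,F_j(\theta,x).$$

The series converges almost surely in $C^\infty$, and the series for its covariance converges in $C^\infty$. Each $g(\theta,\cdot)$ is constrained.

Let $\theta$ be flat and $\operatorname{Var}\langle\mu,g(\theta,\cdot)\rangle=0$. Then $\mu$ annihilates every $F_j(\theta,\cdot)$. By Lemma 1, near each $\zeta\in\mathbb C^d$ we have $\hat\mu=wA_\theta$ with $w$ holomorphic. For a solution $f=P(x)e^{\zeta\cdot x}$,

$$\langle\mu,f\rangle=\sum_i\big(P_i(\partial_z)\hat\mu_i\big)(\zeta).$$

The right side is unchanged if we replace $w$ by a Taylor polynomial $\tilde w$ at $\zeta$ of high enough degree. It then equals $(\tilde w(\partial)A_\theta f)(0)=0$. By (F1), $\mu$ annihilates $\operatorname{sol}(A_\theta)$, which proves exactness.

(b) Take $v$ and $q$ from Lemma 2. Suppose that $k_{\theta_0+s_iv}\to k_{\theta_0}$ pointwise for a sequence $0\ne s_i\to0$. Fix $x'$ and a column index, and let $u_i\to u$ be the corresponding columns, as functions of $x$. For large $i$ the function $u_i$ solves $A_{\theta_0+s_iv}$, so $q(s_i,\partial)u_i=0$.

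By Baire's theorem, every ball contains a smaller ball on which the $u_i$ are uniformly bounded. There they converge as distributions, so $q(0,\partial)u=0$ on a dense open set. Since $u$ is smooth, this holds everywhere.

Hence $q(0,\partial)$ annihilates the support at $\theta_0$, which is $\operatorname{sol}(A_{\theta_0})$. This contradicts (F3). ∎

Pointwise convergence of nondegenerate Gaussian densities implies convergence of their covariances. In case (b), for any fixed positive noise variance, the marginal likelihood of some dataset with at most two locations is therefore discontinuous at $\theta_0$.

With one parameter, we can also identify the best possible support at non-flat values.

**Corollary 1.** *Let $p=1$. Let the rows of $\tilde A$ generate the module of all $q$ with $\rho q\in R^{1\times m}A$ for some $0\ne\rho\in\mathbb R[\theta]$. Every constrained family that is pointwise continuous in $\theta$ is supported in $\operatorname{sol}(\tilde A_\theta)$ for every $\theta$. Some smooth family has exactly these supports.*

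*Proof.* For all but finitely many $\theta$, the matrix $\tilde A_\theta$ annihilates $\operatorname{sol}(A_\theta)$. The limit argument in (b) gives the first claim.

For the second, let $w_0\tilde A_{\theta_0}=0$. Then $w_0\tilde A=(\theta-\theta_0)q$ for some $q$, and $q=w_1\tilde A$ by the definition of $\tilde A$. The row $w_0-(\theta-\theta_0)w_1$ annihilates $\tilde A$ and extends $w_0$. So every parameter is flat for $\tilde A$, and (a) applies. ∎

### 4.2 An explicit covariance function

The series above is not practical for computation, so we now give a finite formula. Its base covariance comes from the Fock space $\mathcal H$ of entire functions on $\mathbb C^d$, with

$$\|f\|^2=\pi^{-d}\int|f|^2e^{-|z|^2}=\sum_\alpha|\partial^\alpha f(0)|^2/\alpha!.$$

For a polynomial $b\ne0$, let $P_b$ be the orthogonal projection onto the orthogonal complement of the functions in $\mathcal H$ divisible by $b$. With $e_x(z)=e^{x\cdot z}$, put

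$$\kappa_b(x,x')=\langle P_be_{x'},e_x\rangle .$$

**Lemma 3.** *For real $b\neq0$, the support of $\mathcal{GP}(0,\kappa_b)$ is $\operatorname{sol}(b(\partial))$. For every $D$, the function $\kappa_b(x,x')$ is jointly smooth in $x$, $x'$ and the nonzero real polynomial $b$ of degree at most $D$, including where the degree drops.*

The proof is in Appendix B. For $d=1$ the range of $P_b$ is finite dimensional. Let $Z$ be the companion matrix of $b$, and let $\epsilon$ be the first unit vector. The entries of $\epsilon^Te^{tZ}$ are a basis of the solutions, and inverting their Gram matrix $W$ gives

$$\kappa_b(t,t')=\epsilon^Te^{tZ}\,W^{-1}e^{t'Z^T}\epsilon,\qquad \operatorname{vec}W=\exp(Z^T\otimes Z^T)(\epsilon\otimes\epsilon).$$

For constant $b$ we have $\kappa_b=0$.

**Example 2.** For $\theta f'+f=0$ we obtain $\exp(-(t+t')/\theta-1/\theta^2)$, extended by $0$ at $\theta=0$. Any constrained family satisfies $k_\theta(1,1)=e^{-2/\theta}k_\theta(0,0)$, and $e^{-2/\theta}$ is not meromorphic at $0$. So "smooth" in Theorem 1 cannot be improved to "analytic".

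Let $r$ be the rank of $A$ over the fraction field of $R$. Let $J$ and $I$ run over the $r$-element sets of rows and columns. Write $A_J$ and $A_{J,I}$ for the submatrices, and $\iota_I$ for the $n\times r$ matrix that includes the coordinates $I$. The matrix of all $r\times r$ minors has rank one, and $R$ is factorial. Hence

$$\det A_{J,I}=c_J\beta_I\qquad\text{with } c_J,\beta_I\in R \text{ and } \gcd\nolimits_J c_J=1.$$

Choose $J_0$ with $c_{J_0}\ne0$ and define

$$b=\sum_I\beta_I^2,\qquad G_J=\sum_I\beta_I\,\iota_I\operatorname{adj}(A_{J,I}),\qquad B=b\,1_n-G_{J_0}A_{J_0}/c_{J_0}.$$

Call $\theta$ *regular* if $b_\theta\ne0$ and the $c_{J,\theta}$ generate the unit ideal of $\mathbb R[\partial]$.

**Theorem 2.** *The matrix $B$ has entries in $R$. On the open set where $b_\theta\ne0$, the covariance function*

$$k_\theta=B_\theta\,k_{\rm SE}\,B_\theta'+\sum_JG_{J,\theta}\,\kappa_{b_\theta}\,G_{J,\theta}'\tag{1}$$

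*is smooth and constrained. It is exact at every regular $\theta$. If $d=1$ or $r=m$, the regular parameters are precisely the flat ones.*

*Proof.* By Cramer's rule, each entry of $A\iota_I\operatorname{adj}(A_{J,I})$ is the determinant of $A_{J,I}$ with one row replaced. It is therefore $0$ or $\pm c_{J'}\beta_I$, where the case, the sign and $J'$ do not depend on $I$. Multiplying by $\beta_I$ and summing shows that $b$ divides $AG_J$.

Likewise, each entry of $\operatorname{adj}(A_{J,I})A_J$ is $0$ or $\pm c_J\beta_{I'}$, where the case, the sign and $I'$ do not depend on $J$. Hence $G_JA_J=c_J\Pi$ for a single matrix $\Pi\in R^{n\times n}$, and $B=b1_n-\Pi$.

From $A_JG_J=c_Jb\,1_r$ we get $A_{J_0}B=0$. The rows of $A_{J_0}$ span those of $A$ over the fraction field, so $AB=0$. Together with Lemma 3, this shows that (1) is smooth and constrained.

Fix a regular $\theta$, drop the subscript, and write $\sum_Ju_Jc_J=1$. Let $Af=0$. By (F2), $f=bh$ for a smooth $h$. Then

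$$f=Bh+\Pi h=Bh+\sum_JG_J(u_JA_Jh),\qquad b\,(u_JA_Jh)=u_JA_Jf=0 .$$

Since $k_{\rm SE}$ has full support, Lemma 3 shows that $f$ lies in the support of (1). This proves exactness. By Theorem 1(b), regular parameters are flat.

Conversely, let $\theta_0$ be flat. If $r=m$, there is one $J$ and we may take $c_J=1$. As $A$ has no nonzero compatibility condition, neither has $A_{\theta_0}$. Some $\beta_{I,\theta_0}$ is thus nonzero, and so is the sum of real squares $b_{\theta_0}$.

Now let $d=1$ and $r<m$, and let $r_0\le r$ be the rank of $A_{\theta_0}$. The last $m-r_0$ rows of the left base change in an SNF of $A_{\theta_0}$ annihilate $A_{\theta_0}$ and have coprime maximal minors. By flatness they extend to a matrix $\Gamma$ over $R$ with $\Gamma A=0$. It has rank $m-r_0$, which forces $r=r_0$ and hence $b_{\theta_0}\ne0$.

Over the fraction field, the rows of $\Gamma$ now span the annihilator of the column space of $A$. By duality of Plücker coordinates, the maximal minor of $\Gamma$ that omits the columns $J$ equals $\pm\rho c_J$, with one factor $\rho$ for all $J$. Since $\gcd c_J=1$, we have $\rho\in R$. The minors are coprime at $\theta_0$, and therefore so are the $c_{J,\theta_0}$. ∎

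The operators are computed once, before training. For $r=m$, formula (1) has two terms and $b=\det(AA^T)$. In general the number of terms can be exponential in $m$. Inference has the usual cubic cost in the number of data points.

## 5 Evaluation on examples

All results in this section are proved analytically. We report no numerical experiments.

### 5.1 Bipendulum – Loss of controllability

We continue Example 1 with $\omega_\theta=\sqrt{\gamma/\theta}$. Here a simpler repair than (1) is available. Add to $k^{\rm L}_\theta$ the free oscillations

$$k^{\rm osc}_\theta=\operatorname{diag}\big(\cos\omega_1(t-t'),\ \cos\omega_\theta(t-t'),\ 0\big).$$

By (F2), every solution differs from some $v_\theta h$ by a solution with $u=0$. The sum is therefore exact for every $\theta>0$.

Let the true length be $\theta=1$ and the true motion $f^*=(0,\cos\omega_1t,0)$. For fixed $T>0$ we observe

$$y_j=f^*(jT/N)+\varepsilon_j,\qquad j=1,\dots,N,$$

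with independent $\varepsilon_j\sim\mathcal N(0,1_3)$. The noise variance is known and the lengthscale is $1$. Let $(\hat\theta,\hat\sigma)$ maximize the marginal likelihood over $[\frac12,2]\times[0,S]$, where $\sigma^2$ is the signal variance. The bound $S$ may depend on $N$, with $1\le S\le\sqrt N/\log N$.

**Theorem 3.** *Put $\rho_N=S^{-1/2}N^{-1/4}$.*

(a) *For the covariance $\sigma^2k^{\rm L}_\theta$, both $|\hat\theta-1|/\rho_N$ and $\rho_N/|\hat\theta-1|$ are $O_P(\sqrt{\log N})$.*

(b) *For the covariance $\sigma^2k^{\rm L}_\theta+k^{\rm osc}_\theta$, we have $|\hat\theta-1|=O_P(N^{-1/2}\log N)$.*

The proof is in Appendix C. The LODE-GP can explain $f_1\ne f_2$ only through a length difference $\delta$. This costs about $(S\delta)^{-2}$ in the prior and $N\delta^2$ in the fit, and the two balance at $\delta=\rho_N$.

With bounded signal variance, the LODE-GP thus reports a spurious length difference of about $N^{-1/4}$. To approach the rate in (b), its signal variance must be allowed to grow almost linearly in $N$.

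### 5.2 Three tank system – Loss of stationarity

We add leaks to the three tanks of [1]:

$$f_1'=-\theta_1f_1+u_1,\qquad f_2'=-\theta_2f_2+u_1+u_2,\qquad f_3'=-\theta_3f_3+u_2 .$$

The system always has full row rank, so (1) is smooth and exact on all of $\mathbb R^3$.

By the Hautus test, the system is controllable unless $\theta_1=\theta_2=\theta_3$. At controllable parameters the LODE-GP is stationary, for any base change and any stationary latent kernel. If all $\theta_i$ equal $\lambda\ne0$, then $f_1-f_2+f_3$ is an arbitrary multiple of $e^{-\lambda t}$, so no exact prior is stationary. Pointwise limits of stationary kernels are stationary. Hence no choice of base changes and stationary latent kernels makes the LODE-GP both continuous and exact.

### 5.3 Force-free fields – Non-flat

Linear force-free magnetic fields satisfy $\operatorname{curl}f=\theta f$. The determinant $-\theta(\theta^2+\Delta)$ is nonzero in $R$, so the condition $\operatorname{div}\operatorname{curl}=0$ at $\theta=0$ does not extend. By Theorem 1(b), an exact curl-free prior, such as the one used in [21], is never a continuous limit of force-free priors.

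Now append the equation $\operatorname{div}f=0$, which changes the solutions only at $\theta=0$. At every $\theta$, the compatibility conditions $(w,w_4)$ are generated by $(\operatorname{div},\theta)$:

- For $\theta\ne0$, subtract a multiple of this row to make $w_4=0$. The nonzero determinant then gives $w=0$.
- For $\theta=0$, composing with the gradient gives $w_4\Delta=0$. So $w\operatorname{curl}=0$, and $w$ is a multiple of $\operatorname{div}$.

The enlarged system is thus flat everywhere and has a smooth exact prior. Its $c_J$ are $\partial_1,\partial_2,\partial_3,\theta$ up to sign. So $\theta=0$ is flat but not regular, and this example needs Theorem 1(a).

## 6 Conclusion

A family of linear systems with constant coefficients has a continuous exact GP prior precisely when its compatibility conditions extend, and it then has a smooth one. For ODEs, such a prior is given by minors and matrix exponentials. The bipendulum shows that a failure of exactness at a single parameter value can change the rate at which that parameter is learned. We leave open a finite formula for all flat PDE families, and estimation rates for general systems.

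## References

[1] A. Besginow, M. Lange-Hegermann. Constraining Gaussian processes to systems of linear ordinary differential equations. NeurIPS 2022. arXiv:2208.12515.

[2] M. Lange-Hegermann. Algorithmic linearly constrained Gaussian processes. NeurIPS 2018.

[3] M. Härkönen, M. Lange-Hegermann, B. Raiţă. Gaussian process priors for systems of linear partial differential equations with constant coefficients. ICML 2023.

[4] X. Li, M. Lange-Hegermann, B. Raiţă. Gaussian process regression for inverse problems in linear PDEs. arXiv:2502.04276.

[5] J. Moser, C. Albert, S. Ranftl. Ghost tasking for parametrized Gaussian processes solving linear differential equations. arXiv:2610.12009.

[6] M. Álvarez, D. Luengo, N. Lawrence. Latent force models. AISTATS 2009.

[7] J. W. Nieuwenhuis, J. C. Willems. Continuity of dynamical systems: a system theoretic approach. Math. Control Signals Systems 1 (1988).

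[8] J. W. Nieuwenhuis, J. C. Willems. Continuity of dynamical systems: the continuous-time case. Math. Control Signals Systems 5 (1992).

[9] M. Hazewinkel. On families of linear systems: degeneration phenomena. Lectures in Applied Mathematics 18, AMS, 1980.

[10] V. Lomadze. Continuous dependence of linear differential systems on polynomial modules. Math. Control Signals Systems, 2016.

[11] R. Ait El Manssour, M. Härkönen, B. Sturmfels. Linear PDE with constant coefficients. arXiv:2104.10146.

[12] L. Hörmander. *The Analysis of Linear Partial Differential Operators I.* Springer, 1983.

[13] A. Douady. Le problème des modules pour les sous-espaces analytiques compacts d'un espace analytique donné. Ann. Inst. Fourier 16 (1966).

[14] D. Eisenbud. *Commutative Algebra with a View Toward Algebraic Geometry.* Springer, 1995.

[15] D. J. Newman, H. S. Shapiro. Certain Hilbert spaces of entire functions. Bull. Amer. Math. Soc. 72 (1966).

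[16] R. Beals. Characterization of pseudodifferential operators and applications. Duke Math. J. 44 (1977).

[17] A. Ben-Israel, T. Greville. *Generalized Inverses.* 2nd ed., Springer, 2003.

[18] V. Bogachev. *Gaussian Measures.* AMS, 1998.

[19] L. Hörmander. *An Introduction to Complex Analysis in Several Variables.* 3rd ed., North-Holland, 1990.

[20] U. Oberst. Multidimensional constant linear systems. Acta Appl. Math. 20 (1990).

[21] N. Wahlström, M. Kok, T. Schön, F. Gustafsson. Modeling magnetic fields using Gaussian processes. ICASSP 2013.

## Appendices

### A Proofs of the lemmas for the criterion

A polycylinder $K\subset\mathbb C^d$ is a product of compact convex subsets of $\mathbb C$ with nonempty interior. Let $E=E(K)$ be the Banach algebra of functions continuous on $K$ and holomorphic in its interior. We use the following theorem.

**Douady's theorem** [13, §7]. *Given a finite free resolution of a coherent analytic sheaf near $\zeta$, there are arbitrarily small polycylinder neighborhoods $K$ of $\zeta$ with the following property. The induced complex of free $E(K)$-modules is exact in positive degrees, and all its images are closed and complemented.*

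*Proof of Lemma 1.* Let the rows of $\Gamma\in R^{l\times m}$ generate the left kernel of $A$. Replace $\partial$ by $z$ and let matrices act on rows. By flatness,

$$\mathbb R[z]^l\xrightarrow{\ \Gamma_{\theta_0}\ }\mathbb R[z]^m\xrightarrow{\ A_{\theta_0}\ }\mathbb R[z]^n$$

is exact. It stays exact over germs of holomorphic functions, which are flat over the polynomials. By the syzygy theorem it extends to a finite free resolution near $\zeta$. Douady's theorem gives $K$ and closed subspaces $X,Y$ with

$$E^m=E^l\Gamma_{\theta_0}\oplus X,\qquad E^n=E^mA_{\theta_0}\oplus Y,$$

where $E^l\Gamma_{\theta_0}$ is the kernel of $A_{\theta_0}$. Let $\Omega$ be the interior of $K$. Consider the maps

$$E^l\oplus X\to E^m,\ \ (w,\xi)\mapsto w\Gamma_\theta+\xi,\qquad\qquad \Psi_\theta:X\oplus Y\to E^n,\ \ (\xi,y)\mapsto\xi A_\theta+y.$$

At $\theta_0$ the first is surjective and the second is invertible. Both properties are open in the operator norm, so they hold on a neighborhood $U$ of $\theta_0$.

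Since $\Gamma_\theta A_\theta=0$, surjectivity gives $E^mA_\theta=XA_\theta$. Hence $\pi_\theta=\operatorname{pr}_Y\Psi_\theta^{-1}$ is a smooth family of operators on $E^n$ with kernel exactly $E^mA_\theta$.

Let $\lambda$ run over the functionals on $E^n$ that extract one Taylor coefficient at $\zeta$ of one component. With the unit rows $\epsilon_i$, define

$$F_\lambda(\theta,x)_i=\lambda\big(\pi_\theta(e^{x\cdot z}\epsilon_i)\big).$$

These functions are smooth. If $a$ is a row of $A_\theta$, then $a(\partial)F_\lambda=\lambda(\pi_\theta(e^{x\cdot z}a(z)))=0$. This is the first claim.

Moreover, $\langle\mu,F_\lambda(\theta,\cdot)\rangle=\lambda(\pi_\theta\hat\mu)$. The functionals $\lambda$ separate the points of $E^n$. If all these numbers vanish, then $\hat\mu\in\ker\pi_\theta=E^mA_\theta$, which is the second claim. ∎

*Proof of Lemma 2.* We may take $\theta_0=0$. Assume that no such $v,j,q$ exist. We show that $0$ is flat. Let $\mathfrak m=(\theta_1,\dots,\theta_p)\subset R$, and let $\mathcal M$ and $\mathcal M_0$ be the row modules of $A$ and $A_0$.

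Let $w_0A_0=0$. We construct rows $w^{(j)}$ with value $w_0$ at $\theta=0$ and $w^{(j)}A\in\mathfrak m^jR^{1\times n}$, starting from $w^{(1)}=w_0$. Given $w^{(j)}$, write

$$w^{(j)}A\equiv\sum_{|\alpha|=j}\theta^\alpha q_\alpha(\partial)\pmod{\mathfrak m^{j+1}}.$$

Substituting $\theta=sv$ in $w^{(j)}A$ gives $s^jq$ with $q(0,\partial)=\sum_\alpha v^\alpha q_\alpha$. By assumption this lies in the vector space $\mathcal M_0$ for every $v\in\mathbb R^p$. Hence each $q_\alpha$ lies in $\mathcal M_0$, say $q_\alpha=w_\alpha A_0$. Set $w^{(j+1)}=w^{(j)}-\sum_\alpha\theta^\alpha w_\alpha$.

By the Artin–Rees lemma, $\mathcal M\cap\mathfrak m^jR^{1\times n}\subseteq\mathfrak m\mathcal M$ for large $j$. Thus $w^{(j)}A=w'A$ for some $w'\in\mathfrak mR^{1\times m}$. The row $w^{(j)}-w'$ annihilates $A$ and has value $w_0$ at $0$. ∎

### B Proof for the base covariance function

We prove Lemma 3. For $s\in\mathbb Z$ put

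$$\|f\|_s^2=\pi^{-d}\int|f|^2(1+|z|)^{2s}e^{-|z|^2},$$

and let $\mathcal S$ be the space of entire functions for which all these norms are finite. Monomials are orthogonal in each norm, and $\|f\|_s^2$ is equivalent to $\sum_\alpha(1+|\alpha|)^s|\partial^\alpha f(0)|^2/\alpha!$. The norms for $s$ and $-s$ are thus dual up to constants.

Call a family of operators $T_b$ on $\mathcal S$ *tame* if there is a $j$ such that $\|T_bf\|_{s-j}\le C_s\|f\|_s$ for all $s\in\mathbb Z$, locally uniformly in $b\ne0$. Products and adjoints of tame families are tame. The operators $z_i$ and $\partial_i$ are tame and adjoint to each other.

In Steps 1 and 2, $b$ may be complex, and constants depend only on $d,D,s$.

**Step 1: division by $b$.** Let $\tilde b=(\sum_\alpha|\partial^\alpha b|^2)^{1/2}$. For every $w$ there is a circle $\{w+e^{i\phi}\zeta\}$ with $|\zeta|\le\frac12$ on which $|b|\ge c\,\tilde b(w)$; see [12, §7.3]. To find it, restrict $b$ to a complex line through $w$ on which it has comparable size, and choose a radius away from the at most $D$ roots.

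The maximum principle and the submean inequality give, for entire $f$,

$$\tilde b(w)^2|f(w)|^2\le C\int_{|z-w|<1}|bf|^2 .$$

Apply this to $f(z)e^{-z\cdot\bar w+|w|^2/2}$, whose exponential factor has squared modulus $e^{|z-w|^2-|z|^2}$. Multiply by $(1+|w|)^{2s}$ and integrate over $w$. Taylor's formula gives $\tilde b(0)\le C(1+|w|)^D\tilde b(w)$, so

$$\|(\partial^\alpha b)f\|_0\le C\|bf\|_0,\qquad \tilde b(0)\,\|f\|_{s-D}\le C\|bf\|_s.\tag{2}$$

In particular, $X_b=\{f\text{ entire}:bf\in\mathcal H\}$ is a Hilbert space under the norm $\|bf\|_0$, and $bX_b$ is the range of $1-P_b$.

**Step 2: $P_b$ is tame.** Put $b_w=b(\cdot+w)$. By (2), $X_{b_w}=X_b$ as sets. The operator

$$T_w:X_b\to\mathcal H,\qquad f\mapsto b_wf=\sum_\alpha \frac{w^\alpha}{\alpha!}(\partial^\alpha b)f,$$

is a polynomial in $w$ whose coefficients have norm at most $C$, and $T_0$ is an isometry. Therefore $P_{b_w}=1-T_w(T_w^*T_w)^{-1}T_w^*$ is smooth in operator norm near $w=0$. Its derivatives at $0$ are bounded independently of $b$.

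The unitary operators $(U_wf)(z)=e^{-z\cdot\bar w-|w|^2/2}f(z+w)$ satisfy $U_wP_bf=P_{b_w}U_wf$. Differentiating $U_wf$ in $w_i$ and $\bar w_i$ at $0$ produces $\partial_if$ and $-z_if$. Thus $\mathcal S$ consists of the $f$ for which $w\mapsto U_wf\in\mathcal H$ is smooth. For $s\ge0$, the norm $\|f\|_s$ is equivalent to the sum of the norms of its derivatives of order at most $s$ at $0$.

The Leibniz rule now gives $\|P_bf\|_s\le C\|f\|_s$ for $s\ge0$. Self-adjointness gives the same bound for $s<0$.

**Step 3: smoothness.** Let $b$ be real. By (2) and Step 2, $Q_b=b^{-1}(1-P_b)$ is tame. It satisfies $Q_bb=1$ and $bQ_b=1-P_b$. Taking adjoints gives

$$Q_b^*\,b(\partial)=1-P_b.\tag{3}$$

Put $L_b=b(\partial)\,b(z)$ and $H_b=Q_bQ_b^*$. Then $H_bL_b=Q_b(1-P_b)b=1$, and taking adjoints gives $L_bH_b=1$. Hence

$$H_b-H_c=H_b(L_c-L_b)H_c .$$

The family $H_b$ is tame, and $L_b$ is a polynomial in the coefficients of $b$ with tame coefficients. The identity therefore shows first that $H_b$ is locally Lipschitz in $b$, with a fixed loss in the index $s$. It then shows that $H_b$ is differentiable, with derivative $-H_b\dot L_bH_b$, where $\dot L_b$ is the derivative of $L_b$. By induction, derivatives of every order exist and are tame.

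The map $x\mapsto e_x\in\mathcal S$ is smooth. Also $1-P_b=bH_b\,b(\partial)$ and $b(\partial)e_x=b(x)e_x$. Thus

$$\kappa_b(x,x')=e^{x\cdot x'}-b(x)\,b(x')\,\langle H_be_{x'},e_x\rangle$$

is jointly smooth.

**Step 4: the support.** The conjugation $f\mapsto\overline{f(\bar z)}$ commutes with $P_b$. So $\kappa_b$ is real, and its reproducing kernel Hilbert space consists of the functions in $P_b\mathcal H$ that are real on $\mathbb R^d$.

The adjoint of $P_bb=0$ is $b(\partial)P_b=0$, so each $\kappa_b(\cdot,x')$ is a solution. Conversely, every exponential-polynomial solution lies in $\mathcal S$ and is fixed by $P_b$, by (3). Now (F1) finishes the proof. ∎

### C Proof of the estimation rates

We prove Theorem 3. Constants depend only on $T$ and $\gamma$. Write $\eta=(\theta,\sigma)$.

Both covariances come from a linear feature map $\Phi_\eta$ on a Hilbert space. In (a) the space is the reproducing kernel Hilbert space of $k_{\rm SE}$, with $\|h\|^2$ proportional to $\int|\hat h(\xi)|^2e^{\xi^2/2}d\xi$, and $\Phi_\eta h=\sigma v_\theta h$. In (b) we add four Euclidean coordinates for the sines and cosines of $k_\theta^{\rm osc}$.

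Let $|\cdot|$ be the Euclidean norm of the $3N$ sampled values. Put

$$e=f^*-\Phi_\eta h,\qquad Q(\eta)=\min_h\big(\|h\|^2+|e|^2\big).$$

**Step 1: reduction to $Q$.** With the Gram matrix $K_\eta$, the estimator $\hat\eta$ minimizes

$$\Lambda(\eta)=\min_h\big(\|h\|^2+|e|^2+2\langle\varepsilon,e\rangle\big)+\log\det(1+K_\eta).$$

Indeed, the first term equals $y^T(1+K_\eta)^{-1}y-|\varepsilon|^2$.

Functions in the space of $k_{\rm SE}$ are entire, with $|h(z)|\le\|h\|e^{(\operatorname{Im}z)^2}$. By Cauchy's estimates,

$$\sup_{|z|\le2T}\max_i|e_i(z)|\le CS(1+\|h\|).\tag{4}$$

Let $L=\lceil3\log_2N\rceil$. Let $\pi$ be the orthogonal projection of $\mathbb R^{3N}$ onto the samples of polynomial vectors of degree at most $L$. Taylor approximation and $S\le\sqrt N$ give

$$|(1-\pi)e|\le CN^{-2}(1+\|h\|),\qquad |(1-\pi)\Phi_\eta h|\le CN^{-2}\|h\|.$$

All eigenvalues of $K_\eta$ are at most $CN^2$, and all but $3(L+1)$ of them are at most $CN^{-4}$. Hence $0\le\log\det(1+K_\eta)\le C\log^2N$. Splitting $e$ with $\pi$ also gives

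$$2|\langle\varepsilon,e\rangle|\le\tfrac12\big(\|h\|^2+|e|^2\big)+\Xi,\qquad \Xi=2|\pi\varepsilon|^2+1+CN^{-4}|\varepsilon|^2.$$

The variable $\Xi$ depends on neither $\eta$ nor $h$, and $\mathbb E\,\Xi=O(\log N)$. Uniformly in $\eta$ we obtain $\frac12Q-\Xi\le\Lambda\le\frac32Q+\Xi+C\log^2N$. Therefore

$$Q(\hat\eta)\le3\inf Q+O_P(\log^2N).\tag{5}$$

**Step 2: what $Q$ says about $\theta$.** Let $h$ attain $Q(\eta)$, and let $\varphi$ be a fixed smooth function. Comparing the integral with its Riemann sum and using (4) gives

$$\Big|\int_0^T\varphi\, e_i\Big|\le C_\varphi\big(N^{-1/2}|e|+N^{-1}S(1+\|h\|)\big)\le C_\varphi'\sqrt{(1+Q)/N}.\tag{6}$$

Fix $\varphi\in C_c^\infty(0,T)$ with $\int\varphi\cos\omega_1t\ne0$. Since $\Phi_\eta h$ solves the system at $\theta$,

$$(\theta\partial^2+\gamma)e_2-e_3=(1-\theta)\gamma\cos\omega_1t.$$

Test this against $\varphi$, integrate by parts, and apply (6) to $\varphi$ and $\varphi''$. For both priors,

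$$|\theta-1|\le C\sqrt{(1+Q)/N}.\tag{7}$$

In case (a) we also have $e_2-e_1=\cos\omega_1t+\sigma(\theta-1)h''$. Testing against $\varphi$ gives

$$1\le C\sqrt{(1+Q)/N}+CS\,|\theta-1|\sqrt Q.\tag{8}$$

**Step 3: part (b).** At $\theta=1$, the motion $f^*$ is one of the four added features, so $\inf Q\le1$. Now (5) and (7) prove (b).

**Step 4: part (a).** Let $\psi$ be the polynomial of degree at most $L$ with $\int_{-1}^1\psi P=P(0)$ for every polynomial $P$ of degree at most $L$. Its Legendre expansion shows that $\psi$ is even and $\|\psi\|_{L^2}\le L+1$. The real function $w(t)=\int_{-1}^1\psi(\xi)e^{i\xi t}d\xi$ satisfies

$$\sup_{|z|\le2T}|w(z)-1|\le CL\sum_{j>L}\frac{(2T)^j}{j!}\le CN^{-3}.$$

Take $\delta=\rho_N\sqrt{\log N}$, so that $N^{-1/2}\le\delta\le1$ for large $N$. Set $\theta=1+\delta$, $\sigma=S$ and

$$h(t)=\frac{w(t)\cos\omega_\theta t}{S(\gamma-\omega_\theta^2)},\qquad\text{where }\gamma-\omega_\theta^2=\gamma\delta/\theta.$$

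The Fourier transform of $h$ is supported in a fixed compact set, so $\|h\|\le CL/(S\delta)$. Since $v_\theta\cos\omega_\theta t=(\gamma-\omega_\theta^2)(0,\cos\omega_\theta t,0)$, on $[0,T]$ we have

$$\Phi_\eta h=(0,\cos\omega_\theta t,0)+O(N^{-3}/\delta)=f^*+O(\delta).$$

Consequently

$$\inf Q\le C\Big(\frac{\log^2N}{S^2\delta^2}+N\delta^2\Big)\le Cq_N,\qquad q_N=\frac{\sqrt N\log N}{S}.$$

The bounds on $S$ give $q_N\ge\log^2N$ and $q_N/N\to0$. By (5), $Q(\hat\eta)=O_P(q_N)$. Then (7) yields

$$|\hat\theta-1|=O_P\big(\sqrt{q_N/N}\big)=O_P\big(\rho_N\sqrt{\log N}\big).$$

In (8) the first term on the right tends to zero in probability. Hence

$$|\hat\theta-1|^{-1}=O_P\big(S\sqrt{q_N}\big)=O_P\big(\sqrt{\log N}/\rho_N\big).\qquad∎$$
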